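\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Moderate deviations of the quadratic matching cost on the flat torus:\\ condensation in dimensions five and higher}
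\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the upper tail of the quadratic matching cost on the flat torus stays Gaussian in dimensions $d\ge5$, and what comes next. Let $W_n$ be the squared Wasserstein distance between the uniform measure on $\T^d$ and the empirical measure of $n$ independent uniform points, and put $s_n^2=\Var(nW_n)$. For $s_n\ll a\ll n$,
\begin{align*}
-\log\P\bigl(n(W_n-\E W_n)\ge a\bigr)\sim
\begin{cases}
a^2/(2s_n^2),& a\le2\pi^2s_n^2,\\
2\pi^2a-2\pi^4s_n^2,& a\ge2\pi^2s_n^2.
\end{cases}
\end{align*}
The change of regime is a condensation transition. Conditionally on the deviation, the part of $a$ above $2\pi^2s_n^2$ is carried, to leading order, by the $2d$ lowest Fourier modes of the sample.

The proof studies the cost of inserting one point. We show that this cost is a long-wave Coulomb potential plus a local function of the sample, and that the decomposition survives conditioning on exponentially rare events. This gives exponential concentration for the conditional variance of a martingale, from which the tails follow.
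\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The cost of transporting a random sample to the law it was drawn from measures how evenly the sample is spread. Its upper tail tells us how rare a badly spread sample is, and leads to the question of what such a sample looks like. We study both for the quadratic cost $W_n$ of $n$ uniform points on the flat torus.

The mean cost has been studied since \cite{AKT84}. The linearization proposed in \cite{CLPS14} compares it with the Coulomb energy of the sample, and was made rigorous in dimension two in \cite{AST19}. For $d\ge3$ the mean has order $n^{-2/d}$, and convergence of the rescaled mean on the cube is proved in \cite{GT21}.

The fluctuations were identified recently. Feng and Mordant \cite{FM26} proved that, for $d=2,3$,
\begin{align}\label{eq:Zd}
n(W_n-\E W_n)\Longrightarrow
\sum_{[k]\in(\Z^d\setminus\{0\})/\{\pm1\}}\frac{\zeta_{[k]}-1}{2\pi^2|k|^2},
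\end{align}
with one independent $\operatorname{Exp}(1)$ variable for each pair of Fourier modes, and that the limit is Gaussian for $d=4$. Feng \cite{Fen26} proved that for $d\ge5$ the variance of $nW_n$ has order $n^{1-4/d}$ and the limit is again Gaussian. The exponential variables in \eqref{eq:Zd} are then too small to be seen in the central limit theorem. Their tails, however, are heavier than Gaussian. We ask whether they reappear further out, and exactly where.

The tail estimates we know of do not reach this question. The results of \cite{GO07,FG15} concern deviations at least as large as the mean. Concentration around the mean follows from bounded differences \cite{WB19}, and finer estimates for bipartite matching are in \cite{DMT26,GKT26}. In our setting, the sharp logarithmic Sobolev inequality on the circle \cite{EY87} gives
\begin{align*}
\P\bigl(\sqrt{W_n}\ge\E\sqrt{W_n}+t\bigr)\le e^{-2\pi^2nt^2}.
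\end{align*}
For deviations of $nW_n$ of order $n^{1-4/d}$, this bound has an exponent of order $n^{1-6/d}$. We will see that the true exponent has order $n^{1-4/d}$.

We find the logarithmic asymptotics of the upper tail, with sharp constants, on the whole range between the central limit theorem and deviations of $W_n$ of order one. The Gaussian formula holds up to an explicit threshold. Beyond it the first terms of \eqref{eq:Zd} take over, and the extra cost condenses in the longest waves of the torus. The mechanism resembles condensation in the spherical model \cite{BK52}.

Our proof starts, like that of \cite{Fen26}, by revealing the points one at a time. The moment estimates for the random walk on cells used there are replaced by deterministic inequalities, which can be applied to a conditioned sample. One of them is a nonlinear form of the Poincar\'e inequality in \cite[Section~3.3]{Fen26}, and uses the same telescoping along segments. Our displacement estimate follows the scale-by-scale philosophy of Goldman, Huesmann, and Otto \cite{GHO21}; see also \cite{GKT26} for higher integrability in matching. Writing the linearization error in divergence form is also a step in \cite[Section~3.4]{FM26}. Deducing moderate deviations from exponential concentration of a conditional variance is a standard method; see \cite{Dem96}.

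\subsection{Model and results}

Let $\mu$ be the uniform probability measure on $\T^d=(\R/\Z)^d$, let $Y_1,\dots,Y_n$ be independent with law $\mu$, and put
\begin{align*}
\mu_n:=\frac1n\sum_{i=1}^n\delta_{Y_i},\qquad
W_n:=W_2^2(\mu_n,\mu),\qquad s_n^2:=\Var(nW_n).
\end{align*}

\begin{theorem}\label{thm:tail}
Let $d\ge5$. There is $\sigma_d\in(0,\infty)$ such that $s_n^2\sim\sigma_d^2n^{1-4/d}$. If $a_n/s_n\to\infty$ and $a_n/n\to0$, then
\begin{align}\label{eq:upper}
-\log\P\bigl(n(W_n-\E W_n)\ge a_n\bigr)\sim
\begin{cases}
a_n^2/(2s_n^2),&a_n\le2\pi^2s_n^2,\\
2\pi^2a_n-2\pi^4s_n^2,&a_n\ge2\pi^2s_n^2.
\end{cases}
\end{align}
If in addition $a_n=O(s_n^2)$, then
\begin{align}\label{eq:lower}
-\log\P\bigl(n(W_n-\E W_n)\le-a_n\bigr)\sim\frac{a_n^2}{2s_n^2}.
\end{align}
\end{theorem}

Thus the upper tail is Gaussian for exactly $2\pi^2s_n$ standard deviations, while the lower tail has no transition at this scale. We do not treat the lower tail for $a_n\gg s_n^2$.

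To describe the conditioned sample, define the Coulomb energy of the mode $k\in\Z^d\setminus\{0\}$ by
\begin{align*}
H_k:=\frac{n}{4\pi^2|k|^2}\left|\int_{\T^d}e^{-2\pi ik\cdot y}\dd\mu_n(y)\right|^2.
\end{align*}

\begin{theorem}\label{thm:condensation}
Let $d\ge5$, $a_n/s_n\to\infty$, and $a_n/n\to0$. Conditionally on $n(W_n-\E W_n)\ge a_n$,
\begin{align*}
\frac1{a_n}\sum_{|k|=1}H_k-\left(1-\frac{2\pi^2s_n^2}{a_n}\right)_+\longrightarrow0,
\qquad
\frac1{a_n}\sup_{|k|>1}H_k\longrightarrow0
\end{align*}
in probability.
\end{theorem}

Apart from textbook results, the proofs use one external input: the lower bound $\Var(W_n)\ge c_dn^{-1-4/d}$ for $d\ge5$ and large $n$ \cite[Theorem~1.1]{Fen26}. It serves only to show that $\sigma_d>0$.

\subsection{Proof strategy}

Two questions organize the proof.
\begin{enumerate}
\item Where does the threshold $2\pi^2s_n^2$ come from?
\item How can the cost be controlled on events of exponentially small probability?
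\end{enumerate}

Put $L=n^{1/d}$ and $X_i=LY_i$. On $\T_L^d=(\R/L\Z)^d$, which has volume $n$, let
\begin{align*}
C_L:=W_2^2\Bigl(\sum_{i=1}^n\delta_{X_i},\dd y\Bigr)=L^2\,nW_n.
\end{align*}
For a cutoff $K$ tending slowly to infinity, define $Z$ and $\cR$ by
\begin{align}\label{eq:split}
Z:=L^2\sum_{0<|k|\le K}H_k,\qquad C_L-\E C_L=\cR+Z-\E Z.
\end{align}
We will show that, on the exponential scale, $\cR/L^2$ behaves like a Gaussian variable of variance $s_n^2$ that is independent of the retained modes. Each $H_k+H_{-k}$ behaves like an exponential variable of rate $2\pi^2|k|^2$. The cheapest way to produce a deviation $a$ therefore costs
\begin{align}\label{eq:variational}
\min_{0\le b\le a}\left\{\frac{b^2}{2s_n^2}+2\pi^2(a-b)\right\}.
\end{align}
The minimizer is $b=\min\{a,2\pi^2s_n^2\}$, and the minimum is the right side of \eqref{eq:upper}.

For the second question, we write $\cR$ as a sum of martingale differences. Each is a conditional expectation of the change in $C_L-Z$ caused by inserting one point. We need the conditional variance of this martingale to concentrate outside an event of probability $e^{-Ah}$, for every $A$, where $h$ is the order of \eqref{eq:variational}. If it did not, conditioning on the exceptional event would give a law with density at most $e^{Ah}$ under which the conditional variance has the wrong mean. It therefore suffices to compute \emph{expectations} under every law with such a density.

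Under these laws the sample looks locally like a Poisson process, but it may carry large long waves. We show that the insertion cost is the Kantorovich potential plus a local term. We also show that the potential is twice the Coulomb potential of the retained modes plus another local term. Subtracting $Z$ removes precisely the nonlocal part.

Section~\ref{sec:potential} studies the potential, and Section~\ref{sec:insertion} the insertion cost. Section~\ref{sec:stability} combines them into a stability result for conditioned samples. Section~\ref{sec:md} proves the theorems. The displacement estimate is proved in Appendix~\ref{app:displacement}.

\section{Potentials and conditioned samples}\label{sec:potential}

Throughout, $d\ge5$ and $n$ is large. The constants $c$, $C$, and those in $\lesssim$ depend only on $d$; further dependence is shown by subscripts. We identify functions and measures on $\T_L^d$ with periodic ones on $\R^d$, and write
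\begin{align*}
\av f:=\frac1n\int_{\T_L^d}f,\qquad \|f\|_p:=\av{|f|^p}^{1/p},\qquad
\cM_pf(x):=\sup_{r>0}\,(|f|^p)_{B_r(x)}^{1/p}.
\end{align*}
Here $(f)_E$ is the average of $f$ over $E$. The cube with center $x$ and side $r$ is $\square_r(x)$. We use the Hardy--Littlewood and Calder\'on--Zygmund inequalities on the torus, whose constants do not depend on $L$.

\subsection{The deterministic allocation problem}\label{sec:allocation}

Fix $n-1$ distinct sites $z_1,\dots,z_{n-1}$, and put
\begin{align*}
\omega:=\sum_{j=1}^{n-1}\delta_{z_j},\qquad \nu:=\frac n{n-1}\,\omega.
\end{align*}
Let $(w_z)$ be optimal dual weights for the transport from $\dd y$ to $\nu$. Define
\begin{align*}
\phi(y):=\max_z\{w_z-|y-z|^2\},\qquad D:=\tfrac12\nabla\phi,\qquad Ty:=y+D(y),
\end{align*}
where $z$ runs over all lifts of the sites and the weights are normalized by $\av\phi=0$. Then $\phi+|y|^2$ is convex, $T$ is the optimal map, and $|D|\lesssim L$. The cell $T^{-1}(z)$ has volume $n/(n-1)$. We have
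\begin{align}\label{eq:beta}
\beta(y,z):=\phi(y)+|y-z|^2-w_z\ge0,\qquad \beta(y,Ty)=0.
\end{align}
Set $M:=1+\cM_3D$. Integrating $\nabla\phi$ along rays gives
\begin{align}\label{eq:ray}
(|\phi-\phi(x)|)_{B_r(x)}\le2rM(x),\qquad r>0.
\end{align}

A \emph{coupling} is a measure $\pi$ on $\R^d\times\R^d$ with marginals $\dd y$ and $\nu$, invariant under diagonal shifts by $L\Z^d$, on whose support $|z-y|$ is bounded. We call it \emph{tame at} $(x,r)$ if
\begin{align*}
|z-y|\le\tfrac18\max\{r,|y-x|\}\qquad\text{for $\pi$-almost every }(y,z).
\end{align*}
In that case, for $s\ge r$, the segment $[y,z]$ can meet $B_s(x)$ only if $y\in B_{8s/7}(x)$. In particular,
\begin{align}\label{eq:tame-mass}
\nu(B_s(x))\lesssim s^d,\qquad s\ge r.
\end{align}
We regard $T$ as a coupling. If it is tame at $(x,r)$, then
\begin{align}\label{eq:tame-phi}
|\phi(y)-\phi(x)|\le\tfrac14\max\{r,|y-x|\}^2,\qquad y\in\R^d.
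\end{align}

The next lemma is a version of a familiar consequence of monotonicity; compare \cite[Lemma~4.4]{AGT19} and \cite{GHO21}.

\begin{lemma}\label{lem:monotone}
For almost every $y$ and every $r>0$,
\begin{align}\label{eq:monotone}
|D(y)|\le2r+2^{d+1}(|D|)_{B_r(y)}.
\end{align}
There is $A_0=A_0(d)\ge1$ such that $T$ is tame at $(x,r)$ whenever $(|D|)_{B_s(x)}\le r/A_0$ for all $s\ge r$. In particular, $T$ is tame at $(x,A_0M(x))$.
\end{lemma}

\begin{proof}
Monotonicity of $T$ gives $D(y)\cdot(y'-y)\le|y'-y|^2+D(y')\cdot(y'-y)$. Averaging over the ball of radius $r/2$ centered at $y+rD(y)/(2|D(y)|)$ proves \eqref{eq:monotone}. For the second claim, put $s=\max\{r,|y-x|\}$ and apply \eqref{eq:monotone} with radius $s/32$. Since $B_{s/32}(y)\subset B_{2s}(x)$, we obtain $|D(y)|\le s/16+2^{d+1}64^dr/A_0$. This is at most $s/8$ for large $A_0$.
\end{proof}

Fix a smooth radial probability density $\eta$ supported in $B_1$, and let $\theta(y):=\int_{|y|}^\infty t\,\eta(t)\dd t$. Then $\theta$ is smooth and supported in $B_1$, and $\nabla\theta=-y\eta$. With $\eta_s=s^{-d}\eta(\cdot/s)$ and $\theta_s=s^{-d}\theta(\cdot/s)$, this gives $\partial_s\eta_s=s\Delta\theta_s$. Hence, for every periodic distribution $f$ of mean zero,
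\begin{align}\label{eq:scales}
\eta_r*f=-\int_r^\infty s\,\theta_s*\Delta f\dd s.
\end{align}

\subsection{Admissible laws}

A law $Q$ of $(z_1,\dots,z_{n-1})$ is \emph{$h$-admissible} if its density with respect to the uniform law is at most $e^h$. For a random function $f$ on the torus, put
\begin{align*}
\|f\|_Q:=\bigl(\E_Q\|f\|_2^2\bigr)^{1/2}.
\end{align*}
Let $\P_*$ be the law of a Poisson process on $\T_L^d$ with intensity $(n-1)/n$. Under $\P_*$, the measure $\nu=\frac n{n-1}\omega$ has mean $\dd y$, and there are exactly $n-1$ points with probability at least $c/\sqrt n$. Thus, for $h\ge\log n$, the law of $\omega$ under an $h$-admissible $Q$ has density at most $e^{2h}$ with respect to $\P_*$. Jensen's inequality gives
\begin{align}\label{eq:entropy}
\E_Qf(\omega)\le2h+\log\E_*e^{f(\omega)}.
\end{align}

\begin{lemma}\label{lem:moments}
If $h\ge\log n$, $Q$ is $h$-admissible, and $p>3$, then
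\begin{align*}
\E_Q\av{M^p}\le C_p\left(1+L^{3-d}h^{1+(p-3)/d}\right).
\end{align*}
\end{lemma}

The proof is in Appendix~\ref{app:displacement}. From now until Section~\ref{sec:laplace}, $h$ and $K$ denote sequences with
\begin{align}\label{eq:standing}
L^{d-4}\le h=o(n),\qquad K\to\infty,\qquad K^d=o(h),\qquad K^dh=o(n),
\end{align}
and $Q$ is any sequence of $h$-admissible laws. We put
\begin{align*}
\tau:=hL^{4-d}=L^4h/n\ge1.
\end{align*}
Since $(d-4)(d+4)\le d^2$, Lemma~\ref{lem:moments} gives
\begin{align}\label{eq:M-moments}
\E_Q\av{M^4}\lesssim1+o(\tau),\qquad
\E_Q\av{M^{4+4/d}}=O(1)\quad\text{if }\tau=O(1).
\end{align}

A function $\Theta$ of a point configuration in $\R^d$ is \emph{local} if it depends only on the points in a fixed bounded set. We write $\Theta^\omega(x):=\Theta(\omega-x)$, and let $\omega_\infty$ be a Poisson process of intensity one on $\R^d$.

\begin{lemma}\label{lem:local-law}
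For bounded local $\Theta$, we have $\av{\Theta^\omega}\to\E\Theta(\omega_\infty)$ in $L^2(Q)$. The same holds for bounded local functions of finitely many samples of sizes $t_jn+o(n)$ whose joint density is at most $e^h$. The limit then involves independent Poisson processes of intensities $t_j$.
\end{lemma}

\begin{proof}
Moving one point changes $\av{\Theta^\omega}$ by at most $C_\Theta/n$. Under the uniform law, McDiarmid's inequality bounds the probability of a deviation $\delta$ from the mean by $2e^{-c_\Theta\delta^2n}$, and the mean converges to its Poisson value. Multiplying this probability by $e^h=e^{o(n)}$ proves both claims.
\end{proof}

For each pair $\{k,-k\}$ of nonzero integer vectors, let $\psi_k,\psi_{-k}$ be the functions $\sqrt2\cos(2\pi k\cdot x/L)$ and $\sqrt2\sin(2\pi k\cdot x/L)$. Let $\Pi_K$ be the orthogonal projection onto the span of the $\psi_k$ with $0<|k|\le K$. Let $u$ be the mean-zero periodic solution of $-\Delta u=\nu-1$, and put
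\begin{align*}
U_s:=\min\{1,|\theta_s*(\nu-1)|\}.
\end{align*}

\begin{lemma}\label{lem:density}
For $1\le s\le L/2$,
\begin{align}\label{eq:Us}
\|U_s\|_Q^2\lesssim s^{-d}+h/n.
\end{align}
Moreover, for every fixed $\eps\in(0,1/2)$,
\begin{align}\label{eq:low-u}
\|\Pi_Ku\|_Q\lesssim\sqrt\tau,\qquad
\E_Q\|\Pi_Ku\|_\infty=o(L^2),\qquad
\|\eta_{\eps L}*u-\Pi_Ku\|_Q\lesssim(\eps^2+o(1))\sqrt\tau.
\end{align}
\end{lemma}

\begin{proof}
Bernstein's inequality gives $\P_*(U_s(x)>t)\le2e^{-cs^dt^2}$. After decreasing $c$, we obtain $\E_*\exp(cs^dU_s(x)^2)\le C$. Take a regular grid on the torus with $\lfloor L/2s\rfloor^d$ points. The values of $U_s$ on any translate of this grid are independent under $\P_*$. Apply \eqref{eq:entropy} to $cs^d$ times the sum of their squares, and average over translates. This proves \eqref{eq:Us}. The same proof works with $\eta$ in place of $\theta$.

If $\psi$ is a unit vector in the range of $\Pi_K$, then $\|\psi\|_\infty\lesssim K^{d/2}=o(\sqrt{n/h})$. Under the uniform law, Bernstein's inequality bounds the probability of $n^{-1}\int\psi\dd\nu>t\sqrt{h/n}$ by $e^{-cth}$ for $t\ge1$. A $1/2$-net of the unit sphere has $e^{O(K^d)}\le e^h$ elements. Hence
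\begin{align*}
Q\bigl(\|\Pi_K(\nu-1)\|_2>2t\sqrt{h/n}\bigr)\le e^{2h-cth},
\qquad\text{so}\qquad \|\Pi_K(\nu-1)\|_Q^2\lesssim h/n.
\end{align*}
The first two bounds in \eqref{eq:low-u} follow, because $(-\Delta)^{-1}$ multiplies $\psi_k$ by $L^2/(4\pi^2|k|^2)$.

Convolution with $\eta_{\eps L}$ multiplies $\psi_k$ by $\widehat\eta(\eps k)=1+O(\eps^2|k|^2)$. Therefore,
\begin{align*}
\|\eta_{\eps L}*u-\Pi_Ku\|_2\lesssim\eps^2L^2\|\Pi_K(\nu-1)\|_2+L^2K^{-2}\|\eta_{\eps L}*(\nu-1)\|_2.
\end{align*}
Since $|\eta_{\eps L}*(\nu-1)|\le C_\eps$, the version of \eqref{eq:Us} for $\eta$ bounds the $Q$-norm of this function by $C_\eps\sqrt{h/n}$. As $K\to\infty$, the last claim follows.
\end{proof}

\subsection{The long-wave part of the potential}

Let $q$ be the mean-zero periodic solution of
\begin{align*}
\Delta q=\sum_{i,j}\partial_i\partial_j(D_iD_j).
\end{align*}
The Calder\'on--Zygmund and maximal inequalities give
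\begin{align}\label{eq:q}
\|q\|_p+\|\cM_1q\|_p\le C_p\|M^2\|_p,\qquad 1<p<\infty.
\end{align}

\begin{lemma}\label{lem:potential}
For fixed $R\ge1$ and $\eps\in(0,1/2)$,
\begin{align}\label{eq:potential}
\|\eta_R*\phi-2\Pi_Ku\|_Q
&\lesssim\|\eta_R*q\|_Q+C_\eps\bigl\|(M^2+\cM_1q)\min\{1,M/R\}\bigr\|_Q\notag\\
&\quad+R^{2-d/2}+(\eps^2+o(1))\sqrt\tau.
\end{align}
Consequently, $\|\phi-2\Pi_Ku\|_Q$ is $o(\sqrt\tau)$ if $\tau\to\infty$, and is bounded if $\tau$ is bounded.
\end{lemma}

\begin{proof}
Fix $x$ and put $r=\max\{R,A_0M(x)\}$, so that $T$ is tame at $(x,r)$. For $s\ge r$ and $\zeta=\theta_s(\cdot-x)$, Taylor's formula gives
\begin{align*}
\int\zeta\dd(\nu-1)=\int\bigl(\zeta(Ty)-\zeta(y)\bigr)\dd y
=\int\nabla\zeta\cdot D+\frac12\int\nabla^2\zeta:D\otimes D+O\bigl(M(x)^3s^{-3}\bigr).
\end{align*}
Indeed, only $y\in B_{2s}(x)$ contribute to the remainder. This identity says that $|\theta_s*\Delta(\phi-2u-q)(x)|\lesssim M(x)^3s^{-3}$. By \eqref{eq:scales},
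\begin{align*}
|\eta_r*(\phi-2u-q)(x)|\lesssim M(x)^3/r\le M(x)^2\min\{1,M(x)/R\}.
\end{align*}

If $r>R$, then $\min\{1,M(x)/R\}\ge1/A_0$. In this case \eqref{eq:ray} gives
\begin{align*}
|(\eta_r-\eta_R)*(\phi-q)(x)|\lesssim M(x)^2+\cM_1q(x).
\end{align*}

It remains to compare $\eta_r*u$ with $\eta_{\eps L}*u$. By \eqref{eq:tame-mass}, $|\theta_s*(\nu-1)(x)|\lesssim U_s(x)$ for $s\ge r$. If $r\le\eps L$, then \eqref{eq:scales} gives
\begin{align*}
|(\eta_r-\eta_{\eps L})*u(x)|\lesssim\int_R^{\eps L}s\,U_s(x)\dd s.
\end{align*}
By \eqref{eq:Us} and $d>4$, the $Q$-norm of the right side is at most $C(R^{2-d/2}+\eps^2\sqrt\tau)$. If $r>\eps L$, then $r>R$ and $M(x)\ge\eps L/A_0$. Since the Fourier coefficients of $\nu$ are bounded, both convolutions are then at most $C_\eps L^2\le C_\eps' M(x)^2$ in absolute value. Combining these bounds with \eqref{eq:low-u} proves \eqref{eq:potential}.

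Finally take $R=1$. By \eqref{eq:ray}, \eqref{eq:M-moments}, and \eqref{eq:q}, we obtain $\|\phi-2\Pi_Ku\|_Q\lesssim C_\eps+(\eps^2+o(1))\sqrt\tau$ for every fixed $\eps$.
\end{proof}

\section{The insertion cost}\label{sec:insertion}

This section is deterministic. We add a site of mass one at $x$ and study
\begin{align*}
F(x):=W_2^2(\omega+\delta_x,\dd y)-\sum_{j=1}^{n-1}w_{z_j}.
\end{align*}

\subsection{A variational formula and a Poincar\'e inequality}

Change the weights from $w$ to $w+v$, and give the new site the weight $t$. Put $V:=v\circ T$ and
\begin{align}\label{eq:e}
e_{v,t}(y):=\max\Bigl\{\max_z\bigl[v_z-\beta(y,z)\bigr],\ t-\dist(y,x)^2-\phi(y)\Bigr\}-V(y),
\end{align}
where $\dist$ is the distance on the torus. The new potential is $\phi+V+e_{v,t}$, and $e_{v,t}\ge0$ by \eqref{eq:beta}. Since $\sum_jv_{z_j}=\int_{\T_L^d}V-\av V$, Kantorovich duality gives
\begin{align}\label{eq:F}
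F(x)=\max_{v,t}\bigl\{t-\av V-\cE\bigr\},\qquad \cE:=\int_{\T_L^d}e_{v,t}.
\end{align}
Adding one constant to $v$ and $t$ does not change the expression in braces.

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
Let $\square$ be a cube of side $r$, and put $E=\int_\square e_{v,t}$. Then
\begin{align}\label{eq:poincare}
\int_\square|V-(V)_\square|\lesssim E+\Bigl(E\,r^{d+1}\bigl(r+(|D|)_\square\bigr)\Bigr)^{1/2}.
\end{align}
If $r\le L$ and $(|D|)_{\square_s(a)}\le m$ for all $s\ge r$, then
\begin{align}\label{eq:decay}
|(V)_{\square_r(a)}-\av V|\lesssim\cE r^{-d}+\bigl(\cE(1+m/r)\bigr)^{1/2}r^{1-d/2}.
\end{align}
\end{lemma}

\begin{proof}
Write $\Phi=\phi+|y|^2$. By \eqref{eq:beta} and convexity,
\begin{align*}
\beta(y,Ty')=\Phi(y)-\Phi(y')-2Ty'\cdot(y-y')\le2(Ty'-Ty)\cdot(y'-y).
\end{align*}
Taking $z=Ty'$ in \eqref{eq:e} therefore gives
\begin{align*}
V(y')-V(y)\le e_{v,t}(y)+2(Ty'-Ty)\cdot(y'-y).
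\end{align*}
Apply this to consecutive points $y_j=y+j(y'-y)/k$. The last terms telescope, so
\begin{align*}
\bigl(V(y')-V(y)\bigr)_+\le\sum_{j=0}^{k-1}e_{v,t}(y_j)+\frac2k(Ty'-Ty)\cdot(y'-y).
\end{align*}
Integrate over $y,y'\in\square$, first in $y$ with $y'-y$ fixed. We obtain
\begin{align*}
\int_\square|V-(V)_\square|\lesssim kE+k^{-1}r^{d+1}\bigl(r+(|D|)_\square\bigr).
\end{align*}
Optimizing over the integer $k\ge1$ proves \eqref{eq:poincare}. For \eqref{eq:decay}, compare the averages over consecutive concentric cubes of sides $r,2r,4r,\dots,L$, and use $E\le\cE$ and $d>2$.
\end{proof}

\begin{lemma}\label{lem:F-phi}
For every $x$, we have $|F(x)-\phi(x)|\lesssim M(x)^2$. A maximizer in \eqref{eq:F} with $\av V=0$ satisfies $\cE+|t-\phi(x)|\lesssim M(x)^2$.
\end{lemma}

\begin{proof}
Take $v=0$ and $t=\phi(x)-A_0^2M(x)^2/4$. By \eqref{eq:tame-phi}, $e_{v,t}=0$. Hence $F(x)\ge\phi(x)-CM(x)^2$.

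Now take a maximizer with $\av V=0$. Average the inequality
\begin{align*}
t\le e_{v,t}(y)+V(y)+\phi(y)+\dist(y,x)^2
\end{align*}
over $\square_r(x)$, with $r\ge1$. By \eqref{eq:ray} and \eqref{eq:decay},
\begin{align*}
t\le\phi(x)+Cr^{-d}\cE+C\sqrt{\cE M(x)}+Cr^2M(x).
\end{align*}
Choosing $r$ to be a large constant gives $t\le\phi(x)+\cE/2+CM(x)$. Thus
\begin{align*}
F(x)=t-\cE\le\phi(x)+CM(x)-\cE/2.
\end{align*}
Together with the lower bound, this proves all the claims.
\end{proof}

\subsection{Locality}

We next show that $F(x)-\phi(x)$ is determined by the allocation near $x$.

Call $(\omega,\phi)$ an \emph{allocation of $\R^d$} if $\omega$ is the counting measure of a locally finite set, $\phi+|y|^2$ is convex, and $T=\mathrm{id}+\frac12\nabla\phi$ pushes Lebesgue measure forward to $\omega$. Put $w_z:=\inf_y\{\phi(y)+|y-z|^2\}$. The infimum is attained on the cell of $z$, so \eqref{eq:beta} holds. Define $e_{v,t}$ by \eqref{eq:e} with $|y|$ in place of $\dist(y,x)$, and set
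\begin{align*}
\Gamma(\omega,\phi):=\sup\left\{t-\phi(0)-\int_{\R^d}e_{v,t}\ :\ t\in\R,\ v\ge0\text{ finitely supported}\right\}.
\end{align*}
This is unchanged when a constant is added to $\phi$.

\begin{lemma}\label{lem:locality}
Let $(\omega_L,\phi_L)$ be as in Section~\ref{sec:allocation}. Suppose that $\omega_L\to\omega$ vaguely, where $\omega$ has no multiple points, that $\phi_L\to\phi$ locally uniformly, and that $\sup_LM_L(0)<\infty$. Then $(\omega,\phi)$ is an allocation of $\R^d$. If also $\|\nabla\phi\|_{L^\infty(B_R)}=O(R^\eps)$ as $R\to\infty$ for every $\eps>0$, then
\begin{align*}
F_L(0)-\phi_L(0)\longrightarrow\Gamma(\omega,\phi).
\end{align*}
\end{lemma}

\begin{proof}
Subtract $\phi_L(0)$ from $\phi_L$, $w$, $t$, and $F_L$, so that we may assume $\phi_L(0)=0$. All the maps $T_L$ are tame at $(0,r_*)$ for one $r_*$. By \eqref{eq:tame-phi} and $w_z\le\phi_L(z)$,
\begin{align}\label{eq:growth}
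|\phi_L(y)|\le\tfrac14\max\{r_*,|y|\}^2,\qquad
\beta_L(y,z)\ge|y-z|^2+\phi_L(y)-\phi_L(z).
\end{align}
Convexity gives $T_L\to T$ almost everywhere. By tameness, $\int\zeta(T_L)\to\int\zeta(T)$ for $\zeta\in C_c(\R^d)$. Thus $(\omega,\phi)$ is an allocation.

Each site $z$ of $\omega$ is the limit of exactly one site $z_L$ of $\omega_L$. For almost every $y$ in the cell of $z$, we have $T_Ly=z_L$ for large $L$. Hence $w_{z_L}\to w_z$. Suppose now that $v_L\ge0$ is supported on the sites $z_L$ and their periodic copies, with $z$ in a fixed finite set, and that $v_L(z_L)\to v(z)$ and $t_L\to t$. By \eqref{eq:growth}, the restrictions of $e_{v_L,t_L}$ to $\square_L(0)$ are uniformly bounded and vanish outside a fixed ball. They converge almost everywhere to $e_{v,t}$. Therefore,
\begin{align}\label{eq:energy-limit}
\int_{\T_L^d}e_{v_L,t_L}\longrightarrow\int_{\R^d}e_{v,t},\qquad \av{V_L}\longrightarrow0.
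\end{align}
This proves $\liminf F_L(0)\ge\Gamma(\omega,\phi)$.

For the converse we truncate a maximizer $(v,t)$ of \eqref{eq:F} with $\av V=0$. We omit the index $L$, and let $C'$ denote constants depending on $d$ and $\sup_LM_L(0)$. By Lemma~\ref{lem:F-phi}, $\cE+|t|\le C'$. Fix $\delta>0$, take $m$ large, and put
\begin{align*}
W=m^d,\qquad R=m^{2d+3}.
\end{align*}
The growth hypothesis, \eqref{eq:monotone}, and the convergence $D_L\to D$ in $L^1_{\rm loc}$ show that $|D_L|\le m$ on $B_{10R}$ for all large $L$.

Let $z\in B_{3R}$ be a site. By tameness its cell lies in $B_{4R}$, and hence in $\square_{2m}(z)$. Every cube centered at $z$ either lies in $B_{10R}$, or lies in a ball centered at $0$ of comparable volume. So the average of $|D_L|$ over each such cube is at most $Cm$. The cell has volume at least one, and $V=v_z$ on it. Lemma~\ref{lem:poincare} therefore gives
\begin{align}\label{eq:vz}
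|v_z|\le C'\Bigl(m^{1-d/2}+E_z+\sqrt{E_zm^{d+2}}\Bigr),\qquad E_z:=\int_{\square_{2m}(z)}e_{v,t}.
\end{align}
In particular, $|v_z|\le C'm^{1+d/2}$.

By the pigeonhole principle, some annulus $\{R'-W\le|y|<R'+2W\}$ contained in $B_{2R}\setminus B_R$ carries energy at most $C'W/R=C'm^{-d-3}$. For large $m$, \eqref{eq:vz} gives
\begin{align}\label{eq:shell}
|v_z|\le\delta\qquad\text{whenever }R'\le|z|<R'+W.
\end{align}
Put $t'=t-\delta$. For sites in $\square_L(0)$, let $v'_z=(v_z-\delta)_+$ if $|z|<R'$ and $v'_z=0$ otherwise. Extend $v'$ periodically. We claim that $e_{v',t'}\le e_{v,t}$ on $\square_L(0)$.

If $|Ty|<R'+W$, then $V'(y)=(V(y)-\delta)_+$ by \eqref{eq:shell}. Hence
\begin{align*}
v'_z-V'(y)\le(v_z-V(y))_+\quad\text{for all }z,\qquad t'-V'(y)\le t-V(y),
\end{align*}
and the claim follows from \eqref{eq:e} and $\beta\ge0$.

If $|Ty|\ge R'+W$, then every periodic translate $y'$ of $y$ satisfies $|y'|\ge R'+W-m$. Let $|z|<R'$. When $|y'|<10R$, \eqref{eq:growth} gives
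\begin{align*}
\beta(y',z)\ge|y'-z|^2-2m|y'-z|\ge W^2/2.
\end{align*}
When $|y'|\ge10R$, it gives $\beta(y',z)\ge(0.64-0.25)|y'|^2-R^2\ge W^2$. In both cases $\beta(y',z)\ge v'_z$. Also $t'-|y|^2-\phi(y)\le t'-\frac34|y|^2<0$. Thus $e_{v',t'}(y)=0$, which proves the claim.

We conclude that $F_L(0)\le\delta+t'-\int_{\T_L^d}e_{v',t'}$. With $m$ fixed, the pairs $(v',t')$ are bounded and $v'$ is supported in $B_{2R}$ and its copies. Passing to subsequences and using \eqref{eq:energy-limit} gives $\limsup F_L(0)\le\delta+\Gamma(\omega,\phi)$.
\end{proof}

\section{Stability under conditioning}\label{sec:stability}

\subsection{The stationary allocation}

The next lemma is an elementary variant of the uniqueness theorem of Huesmann and Sturm \cite{HS13}. The proof is short because the potentials themselves are stationary.

\begin{lemma}\label{lem:unique}
Let $(\omega,\phi)$ be a stationary random allocation of $\R^d$, where $\omega$ is a Poisson process of intensity one. Then $\phi-\phi(0)$ is almost surely a measurable function of $\omega$. This function is the same for all such allocations.
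\end{lemma}

\begin{proof}
Take two such allocations, and couple them so that they have the same $\omega$ and are conditionally independent given $\omega$. The triple $(\omega,\phi,\phi')$ is stationary. With $v=w'-w$, \eqref{eq:beta} gives
\begin{align*}
v_{T'y}-v_{Ty}=\beta(y,T'y)+\beta'(y,Ty)\ge0.
\end{align*}
Every cell has volume one, so the mass transport principle gives
\begin{align*}
\E\int_{[0,1)^d}\arctan v_{Ty}\dd y
=\E\sum_{z\in\omega\cap[0,1)^d}\arctan v_z
=\E\int_{[0,1)^d}\arctan v_{T'y}\dd y.
\end{align*}
Hence $\beta(y,T'y)=0$ almost everywhere. At a point of differentiability of $\phi$, this forces $T'y=Ty$. Thus $\phi-\phi(0)=\phi'-\phi'(0)$. Conditional independence now gives both assertions.
\end{proof}

\subsection{The reduced insertion cost}

Define the function of mean zero
\begin{align}\label{eq:G}
G:=F-\av F-2\left(1-\frac1n\right)\Pi_Ku.
\end{align}

\begin{proposition}\label{prop:stability}
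There is a centered square-integrable function $Y$ of $\omega_\infty$, depending only on $d$, such that the following hold under \eqref{eq:standing} for every sequence of $h$-admissible laws $Q$.
\begin{enumerate}
\item[(a)] $\E_Q\|G\|_\infty=o(L^2)$.
\item[(b)] If $\tau\to\infty$, then $\|G\|_Q^2=o(\tau)$.
\item[(c)] If $\tau$ is bounded, then every bounded, vaguely continuous, local $\Theta$ with $\E\Theta(\omega_\infty)=0$ satisfies
\begin{align*}
\limsup_{n\to\infty}\|G-\Theta^\omega\|_Q\le\|Y-\Theta\|_{L^2(\omega_\infty)}.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:F-phi} and $|D|\lesssim L$,
\begin{align*}
\|G\|_\infty\lesssim L(1+\|D\|_\infty)+\|\Pi_Ku\|_\infty.
\end{align*}
By \eqref{eq:monotone}, $\|D\|_\infty\le2\eps L+C_\eps\|D\|_1$ for every $\eps\in(0,1/2)$. Also $\E_Q\|D\|_1\lesssim\tau^{1/4}=o(L)$ by \eqref{eq:M-moments}. Together with \eqref{eq:low-u}, this proves (a). Part (b) follows from Lemmas~\ref{lem:potential} and~\ref{lem:F-phi}, \eqref{eq:M-moments}, and \eqref{eq:low-u}.

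Suppose that $\tau$ is bounded. Shift the configuration by an independent uniform vector, and call the resulting stationary pair $(\omega_L,\phi_L)$. By Lemma~\ref{lem:local-law}, $\omega_L$ converges in law to $\omega_\infty$. The variables $M_L(0)$ are tight by \eqref{eq:M-moments}, and the variables $\phi_L(0)$ are tight by Lemma~\ref{lem:potential} and \eqref{eq:low-u}. Tameness then shows that $\phi_L$ is tight for locally uniform convergence.

Along any subsequence on which $(\omega_L,\phi_L,M_L(0))$ converges in law, we may assume almost sure convergence by Skorokhod's theorem. By Lemmas~\ref{lem:locality} and~\ref{lem:unique}, the limit is a stationary allocation with $\phi-\phi(0)=\varphi$. Here $\varphi$ is a function of $\omega_\infty$ that depends neither on $Q$ nor on the subsequence. Put $D_\infty=\frac12\nabla\varphi$.

We may in particular construct $\varphi$ from the uniform law. For that law, Lemma~\ref{lem:moments} with $h=\log n$ and Fatou's lemma give $\E\int_{[0,1]^d}|D_\infty|^p<\infty$ for all $p$. Hence, almost surely,
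\begin{align*}
\int_{\R^d}|D_\infty(y)|^p(1+|y|)^{-d-1}\dd y<\infty.
\end{align*}
By \eqref{eq:monotone} with $r=1$, which uses only monotonicity, $\|D_\infty\|_{L^\infty(B_R)}=O(R^{(d+1)/p})$. Thus the second part of Lemma~\ref{lem:locality} applies.

For fixed $R$, we have now shown that, jointly with $\omega_L\Rightarrow\omega_\infty$,
\begin{align}
F_L(0)-\eta_R*\phi_L(0)&\Longrightarrow Y_R:=\Gamma(\omega_\infty,\varphi)-\eta_R*\varphi(0),\label{eq:YR}\\
\eta_R*(D_L\otimes D_L)(0)&\Longrightarrow\eta_R*(D_\infty\otimes D_\infty)(0).\label{eq:stress}
\end{align}
The convergence is also joint in finitely many values of $R$. The left sides are bounded by $C_RM_L(0)^2$, so their squares are uniformly integrable by \eqref{eq:M-moments}.

The field $D_\infty\otimes D_\infty$ is ergodic, being a stationary function of a Poisson process. Let $\mathsf A$ be its mean. Plancherel's identity gives $\|\eta_R*q\|_2\le\|\eta_R*(D\otimes D)-\mathsf A\|_2$. By \eqref{eq:stress} and the mean ergodic theorem,
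\begin{align*}
\lim_{R\to\infty}\limsup_{n\to\infty}\|\eta_R*q\|_Q=0.
\end{align*}
By \eqref{eq:M-moments} and \eqref{eq:q}, $\E_Q\av{(M^2+\cM_1q)^{2+2/d}}$ is bounded. So the second term of \eqref{eq:potential} also tends to zero as $R\to\infty$, uniformly in $n$. Letting $n\to\infty$, then $R\to\infty$, and then $\eps\to0$ in \eqref{eq:potential}, we obtain
\begin{align}\label{eq:two-scale}
\lim_{R\to\infty}\limsup_{n\to\infty}\|\eta_R*\phi-2\Pi_Ku\|_Q=0.
\end{align}

By \eqref{eq:YR} and \eqref{eq:two-scale}, $(Y_R)$ is Cauchy in $L^2$. Let $Y_\infty$ be its limit, and put $Y:=Y_\infty-\E Y_\infty$. The same two displays give
\begin{align*}
\limsup_{n\to\infty}\|F-2\Pi_Ku-\E Y_\infty-\Theta^\omega\|_Q\le\|Y-\Theta\|_{L^2(\omega_\infty)}.
\end{align*}
Subtracting the spatial mean does not increase the left side. Moreover, $\av{\Theta^\omega}\to0$ in $L^2(Q)$ by Lemma~\ref{lem:local-law}, and $\|\Pi_Ku\|_Q/n\to0$. This proves (c).
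\end{proof}

\section{Moderate deviations}\label{sec:md}

\subsection{Martingale differences}

Let $X_1,\dots,X_n$ be independent and uniform on $\T_L^d$, and put $\mathcal F_i=\sigma(X_1,\dots,X_i)$. With $S_k:=n^{-1/2}\sum_i\psi_k(X_i)$, the variable $Z$ in \eqref{eq:split} is
\begin{align}\label{eq:Z}
Z=\sum_{0<|k|\le K}\frac{L^2}{4\pi^2|k|^2}S_k^2.
\end{align}
Let $\omega_i=\sum_{j\ne i}\delta_{X_j}$, and let $G_i$ be the function \eqref{eq:G} for the configuration $\omega_i$. Expand the squares in \eqref{eq:Z} and use $\psi_k^2+\psi_{-k}^2=2$. This shows that $C_L-Z$ equals $G_i(X_i)$ plus a function of $\omega_i$. Since $\av{G_i}=0$,
\begin{align*}
\cR=\sum_{i=1}^ng_i(X_i),\qquad g_i(x):=\E[G_i(x)\mid\mathcal F_{i-1}],\qquad \av{g_i}=0.
\end{align*}
The conditional variance of the $i$th difference is $\|g_i\|_2^2$.

For $t\in[0,1]$, write $\omega_\infty=\omega^t+\omega'$ as the sum of independent Poisson processes of intensities $t$ and $1-t$. For square-integrable $\Theta$ put $c_\Theta(t):=\E\bigl[\E[\Theta(\omega_\infty)\mid\omega^t]^2\bigr]$, and define
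\begin{align*}
\sigma_d^2:=\int_0^1c_Y(t)\dd t.
\end{align*}

\subsection{Concentration of the conditional variance}

\begin{lemma}\label{lem:bracket}
Assume \eqref{eq:standing}. For all $A,\delta>0$ and all large $n$, with probability at least $1-e^{-Ah}$,
\begin{align}\label{eq:good}
\Bigl|\frac1n\sum_i\|g_i\|_2^2-\sigma_d^2\Bigr|\le\delta\tau,\qquad
\frac1n\sum_i\|\Pi_Kg_i\|_2^2\le\delta\tau,\qquad
\max_i\|g_i\|_\infty\le\delta L^2.
\end{align}
Moreover, $\Var(C_L)/n\to\sigma_d^2$, and $\sigma_d>0$.
\end{lemma}

\begin{proof}
Let $A\ge1$, and let $\Q$ be any law of $(X_1,\dots,X_n)$ with density at most $e^{Ah}$. Let $Q_i$ be the law obtained by drawing the first $i-1$ points from $\Q$ and adding $n-i$ independent uniform points. This law is $Ah$-admissible. By Jensen's inequality, the $\Q$-expectation of a convex function of $g_i$ is at most the $Q_i$-expectation of that function of $G$. Proposition~\ref{prop:stability} holds for every sequence of admissible laws, so it holds uniformly in $i$. In particular,
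\begin{align}\label{eq:Q1}
\max_i\E_\Q\|g_i\|_\infty=o(L^2),\qquad
\max_i\E_\Q\|g_i\|_2^2=o(\tau)\quad\text{if }\tau\to\infty.
\end{align}

Suppose that $\tau$ is bounded. Take $\Theta$ as in Proposition~\ref{prop:stability}(c); such functions are dense among centered square-integrable ones. Put $\gamma_i=\E[\Theta^{\omega_i}\mid\mathcal F_{i-1}]$. Then
\begin{align*}
\limsup_{n\to\infty}\max_i\bigl(\E_\Q\|g_i-\gamma_i\|_2^2\bigr)^{1/2}\le\|Y-\Theta\|_{L^2}.
\end{align*}
Write $\gamma_i^2$ using two independent copies of the last $n-i$ points. Lemma~\ref{lem:local-law} then gives $\E_\Q\|\gamma_i\|_2^2\to c_\Theta(t)$ whenever $i/n\to t$. Also $|\sqrt{c_\Theta}-\sqrt{c_Y}|\le\|Y-\Theta\|_{L^2}$. Letting $\Theta\to Y$ and using bounded convergence, we obtain
\begin{align}\label{eq:Q2}
\E_\Q\,\frac1n\sum_i\|g_i\|_2^2\longrightarrow\sigma_d^2.
\end{align}

Since $K/L\to0$, we have $\|\Pi_Kf\|_2\le2\|\eta_R*f\|_2$ for fixed $R$, large $n$, and all $f$. By Lemma~\ref{lem:local-law}, $\|\eta_R*\Theta^\omega\|_{Q_i}^2$ converges to its Poisson value, uniformly in $i$. This value is at most $C_\Theta R^{-d}$, because $\Theta$ is centered and local. Letting $R\to\infty$ and then $\Theta\to Y$ gives
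\begin{align}\label{eq:Q3}
\max_i\E_\Q\|\Pi_Kg_i\|_2^2\longrightarrow0.
\end{align}

Now consider the $n+3$ events on which \eqref{eq:good} can fail: the first sum is too large, it is too small, the second sum is too large, or $\|g_i\|_\infty>\delta L^2$ for a given $i$. Suppose that, along a subsequence, one of them has probability at least $e^{-Ah}$. We may assume that $\tau$ is bounded or tends to infinity along this subsequence. Taking for $\Q$ the law conditioned on the event contradicts \eqref{eq:Q1}, \eqref{eq:Q2}, or \eqref{eq:Q3}. Since $n+3\le e^h$ and $A$ is arbitrary, \eqref{eq:good} follows.

Finally take $h=L^{d-4}$, $K=\log L$, and $\Q=\P$. By \eqref{eq:Q2}, $\Var(\cR)/n\to\sigma_d^2$. Since $\E S_k^4\le C$, we have $\E Z^2\lesssim L^4K^{2d}=o(n)$. Hence $\Var(C_L)/n\to\sigma_d^2$. The lower bound of \cite[Theorem~1.1]{Fen26} reads $\Var(C_L)\ge c_dn$, so $\sigma_d>0$.
\end{proof}

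In particular, $s_n^2=L^{-4}\Var(C_L)\sim\sigma_d^2L^{d-4}$.

\subsection{The joint Laplace transform}\label{sec:laplace}

Fix $a=a_n$ with $a/s_n\to\infty$ and $a/n\to0$. From now on, put
\begin{align*}
h:=\min\{a,a^2L^{4-d}\},\qquad \bar h:=\max\{h,L^{d-4}\},\qquad
\tau:=\bar hL^{4-d},\qquad K:=\log\min\{h,n/\bar h\}.
\end{align*}
Then $h\to\infty$, $K^d=o(h)$, and $(\bar h,K)$ satisfies \eqref{eq:standing}. We also have
\begin{align}\label{eq:scaling}
h\le a,\qquad (L^2a)^2=n\tau h.
\end{align}
By Lemma~\ref{lem:bracket} and a diagonal argument, there is a sequence $\delta=\delta_n\to0$ for which the event $\mathcal A$ that \eqref{eq:good} holds satisfies $h^{-1}\log\P(\mathcal A^c)\to-\infty$. Write $S=(S_k)_{0<|k|\le K}$.

\begin{lemma}\label{lem:laplace}
There is a random variable $\widetilde\cR$, equal to $\cR$ on $\mathcal A$, such that for every $A$, uniformly over $|\lambda|\le A$ and vectors $b$ with $|b|\le A$,
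\begin{align*}
\frac1h\log\E\exp\left(\frac{\lambda h}{L^2a}\widetilde\cR+\sqrt h\,b\cdot S\right)
=\frac{\sigma_d^2\lambda^2}{2\tau}+\frac{|b|^2}2+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Let $\tilde g_i=g_i$ if $\sum_{j\le i}\|g_j\|_2^2\le(\sigma_d^2+1)n\tau$ and $\max_{j\le i}\|g_j\|_\infty\le L^2$, and let $\tilde g_i=0$ otherwise. This function is $\mathcal F_{i-1}$-measurable. Put $\widetilde\cR=\sum_i\tilde g_i(X_i)$ and
\begin{align*}
f_i:=\frac{\lambda h}{L^2a}\tilde g_i+\sqrt{\frac hn}\sum_kb_k\psi_k,\qquad
B:=\sum_if_i(X_i),\qquad \Lambda:=\sum_i\log\av{e^{f_i}}.
\end{align*}
Then $B$ is the exponent in the statement, and $\E e^{B-\Lambda}=1$.

Each $f_i$ has mean zero. By \eqref{eq:scaling} and $K^dh=o(n)$, we have $\|f_i\|_\infty\le A+o(1)$ and $\sum_i\|f_i\|_2^2\le C_Ah$. Hence $0\le\Lambda\le C_Ah$. The same bounds with $2A$ in place of $A$ give $\E e^{2B}\le e^{C_Ah}$. By Cauchy--Schwarz,
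\begin{align}\label{eq:bad}
h^{-1}\log\E[e^B\1_{\mathcal A^c}]\longrightarrow-\infty.
\end{align}
In particular, $\E[e^{B-\Lambda}\1_{\mathcal A}]\to1$.

On $\mathcal A$, we have $\tilde g_i=g_i$ and $\max_i\|f_i\|_\infty=o(1)$. Thus $\Lambda=(\frac12+o(1))\sum_i\|f_i\|_2^2$. The cross terms in this sum involve only $\Pi_Kg_i$. By \eqref{eq:good} and \eqref{eq:scaling}, they total at most
\begin{align*}
2A^2\frac h{L^2a}\sqrt{\frac hn}\;n\sqrt{\delta\tau}=2A^2\sqrt\delta\,h
\end{align*}
in absolute value. Therefore $\Lambda/h=\sigma_d^2\lambda^2/(2\tau)+|b|^2/2+o(1)$ uniformly on $\mathcal A$. Writing $e^B=e^{B-\Lambda}e^\Lambda$ on $\mathcal A$ and using \eqref{eq:bad} finishes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:tail} and~\ref{thm:condensation}}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
The variance asymptotics were proved in Lemma~\ref{lem:bracket}. For the tails, it suffices to work along subsequences on which
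\begin{align*}
\alpha_n:=\frac{\sigma_d^2}\tau\longrightarrow\alpha,\qquad
\kappa_n:=\frac h{4\pi^2a}\longrightarrow\kappa.
\end{align*}
For each $n$, either $\tau=1$ or $h=a$. So $\alpha$ and $\kappa$ are not both zero.

Split $S$ into the part $S'$ with $|k|=1$ and the rest $S''$, and put
\begin{align*}
\Xi=(\Xi_0,\Xi_1,\Xi_2):=\left(\frac\cR{L^2a},\frac{|S'|}{\sqrt h},\frac{|S''|}{\sqrt h}\right).
\end{align*}
We have $0\le\E Z\lesssim L^2K^d=o(L^2a)$. By \eqref{eq:split} and \eqref{eq:Z},
\begin{align}\label{eq:sandwich}
\Xi_0+\kappa_n\Xi_1^2-o(1)\le\frac{n(W_n-\E W_n)}a\le\Xi_0+\kappa_n\Bigl(\Xi_1^2+\tfrac12\Xi_2^2\Bigr),
\end{align}
with a deterministic $o(1)$. Define, on $\R\times[0,\infty)^2$,
\begin{align*}
I(\xi):=\frac{\xi_0^2}{2\alpha}+\frac{\xi_1^2+\xi_2^2}2.
\end{align*}
If $\alpha=0$, the first term is $0$ at $\xi_0=0$ and $+\infty$ elsewhere.

Replacing $\cR$ by $\widetilde\cR$ does not affect large deviation bounds at speed $h$. By Lemma~\ref{lem:laplace} and the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ98}, applied in $\R\times\R^{2d}$, the pair $(\Xi_0,\Xi_1)$ satisfies the large deviation principle with speed $h$ and rate $I(\xi_0,\xi_1,0)$.

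For fixed $\eps$, the unit sphere in the space of $S''$ has an $\eps$-net with $e^{O(K^d)}=e^{o(h)}$ elements. The norm $|S''|$ is at most $(1-\eps)^{-1}$ times the largest scalar product with an element of the net. The same holds for $S'$. The uniformity in Lemma~\ref{lem:laplace} therefore gives, with $\widetilde\cR$ in place of $\cR$,
\begin{align*}
\limsup_{n\to\infty}\frac1h\log\E e^{h\lambda\cdot\Xi}
\le\tfrac12\bigl(\alpha\lambda_0^2+(\lambda_1)_+^2+(\lambda_2)_+^2\bigr),\qquad\lambda\in\R^3.
\end{align*}
It follows that $\Xi$ is exponentially tight and satisfies the large deviation upper bound with rate $I$ \cite[Theorem~4.5.3]{DZ98}.

On the closed set $\mathcal C=\{\xi_0+\kappa(\xi_1^2+\xi_2^2/2)\ge1\}$, the function $I$ has a unique minimizer $\xi^*$. It satisfies
\begin{align}\label{eq:minimizer}
\xi_0^*=\min\left\{1,\frac\alpha{2\kappa}\right\},\qquad
\kappa(\xi_1^*)^2=1-\xi_0^*,\qquad \xi_2^*=0,
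\end{align}
with $\xi^*=(1,0,0)$ if $\kappa=0$. Let $\mathcal U=\{n(W_n-\E W_n)\ge a\}$. The right side of \eqref{eq:sandwich}, the upper bound, and exponential tightness give $\limsup h^{-1}\log\P(\mathcal U)\le-I(\xi^*)$. For $\eps>0$ and large $n$, the left side of \eqref{eq:sandwich} shows that $\mathcal U$ occurs whenever $(\Xi_0,\Xi_1)$ lies in a small fixed neighborhood of $(1+\eps)(\xi_0^*,\xi_1^*)$. Hence
\begin{align}\label{eq:rate}
h^{-1}\log\P(\mathcal U)\longrightarrow-I(\xi^*).
\end{align}
Here $I(\xi^*)$ equals $1/(2\alpha)$ if $\alpha\ge2\kappa$, and $1/(2\kappa)-\alpha/(8\kappa^2)$ otherwise. This expression is positive and continuous in $(\alpha,\kappa)\ne(0,0)$. By \eqref{eq:scaling},
\begin{align}\label{eq:dictionary}
\frac h{2\alpha_n}=\frac{a^2}{2\sigma_d^2L^{d-4}},\qquad
\frac h{2\kappa_n}=2\pi^2a,\qquad
\frac{\alpha_n}{2\kappa_n}=\frac{2\pi^2\sigma_d^2L^{d-4}}a.
\end{align}
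Since $s_n^2\sim\sigma_d^2L^{d-4}$, \eqref{eq:rate} is \eqref{eq:upper}.

Now suppose that $a=O(s_n^2)$, so that $\alpha>0$. By \eqref{eq:sandwich}, the event $\{n(W_n-\E W_n)\le-a\}$ is contained in $\{\Xi_0\le-1+o(1)\}$. Since $\kappa_n\le1$, it contains
\begin{align*}
\{\Xi_0<-1-\eps\}\setminus\{\Xi_0\le-1-\eps,\ \Xi_1^2+\Xi_2^2\ge\eps\}.
\end{align*}
The first of these two events has rate $(1+\eps)^2/(2\alpha)$, and the second has a strictly larger rate. Letting $\eps\to0$ and using \eqref{eq:dictionary} proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:condensation}]
We work along the same subsequences. The function $I$ has compact sublevel sets. So its infimum over the part of $\mathcal C$ outside any open neighborhood of $\xi^*$ is strictly larger than $I(\xi^*)$. By the upper bound and \eqref{eq:rate}, $\Xi\to\xi^*$ in probability conditionally on $\mathcal U$. Since
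\begin{align*}
\frac1a\sum_{|k|=1}H_k=\kappa_n\Xi_1^2,\qquad
\frac1a\sum_{1<|k|\le K}H_k\le\kappa_n\Xi_2^2,
\end{align*}
\eqref{eq:minimizer} and \eqref{eq:dictionary} prove both claims for the modes $|k|\le K$.

For the remaining modes, $H_k=(S_k^2+S_{-k}^2)/(8\pi^2|k|^2)$, and Hoeffding's inequality gives $\P(S_k^2>t)\le2e^{-t/4}$. As $h\le a$,
\begin{align*}
\P\Bigl(\sup_{|k|>K}H_k>\eps a\Bigr)\le4\sum_{|k|>K}e^{-\pi^2\eps|k|^2h}.
\end{align*}
Since $K\to\infty$, this is $o(\P(\mathcal U))$.
\end{proof}

\appendix
\section{Uniform displacement estimates}\label{app:displacement}

We prove Lemma~\ref{lem:moments} by comparing the optimal map with an explicit coupling. The first lemma is in the spirit of \cite[Theorem~1.2]{GHO21}. We give a direct proof of the form that we need.

\begin{lemma}\label{lem:comparison}
Let $\pi_0$ be a coupling, and let $D_0(y)$ be the conditional mean of $z-y$ given $y$. Let $\phi_0$ be the mean-zero periodic solution of $\Delta\phi_0=2\operatorname{div}D_0$. Suppose that $\pi_0$ is tame at $(x,m)$ and that
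\begin{align}\label{eq:hyp}
\int_{\{y\in B_s(x)\}}|z-y|^2\dd\pi_0+\int_{B_s(x)}|\nabla\phi_0|^2\le m^2|B_s|,\qquad s\ge m.
\end{align}
Then $|D|\lesssim m$ almost everywhere on $B_m(x)$.
\end{lemma}

\begin{proof}
Take $x=0$ and put $E(s)=(|D|^2)_{B_s}$. Let $a=A_1m$, where $A_1\ge2$ and $A_2\ge A_0$ will be chosen below. By optimality and \eqref{eq:hyp}, $\lim_{s\to\infty}E(s)=\|D\|_2^2\le m^2<a^2$. We claim that
\begin{align}\label{eq:induction}
r\ge A_2a\ \text{ and }\ \sup_{s\ge r}E(s)\le a^2
\quad\Longrightarrow\quad E(r)\le2^{-d}a^2.
\end{align}
The conclusion gives $E(s)\le a^2$ for $s\ge r/2$. By iteration, this bound then holds for all $s\ge A_2a$. Lemma~\ref{lem:monotone} shows that $T$ is tame at $(0,A_2a)$, which proves the lemma.

Assume the left side of \eqref{eq:induction}. Both couplings are then tame at $(0,r)$. They have the same marginals, so Taylor's formula gives, for smooth $\zeta$ supported in $B_s$ with $s\ge r$,
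\begin{align*}
\left|\int\nabla\zeta\cdot(D-D_0)\right|\lesssim\|\nabla^2\zeta\|_\infty s^da^2.
\end{align*}
Apply this to translates of the first derivatives of $\theta_s$. For every $s>0$, we obtain
\begin{align*}
|\nabla\theta_s*\Delta(\phi-\phi_0)|\lesssim a^2(r+s)^ds^{-d-3}\qquad\text{on }B_{4r}.
\end{align*}
For $\delta\in(0,1)$, \eqref{eq:scales} then gives $|\nabla\eta_{\delta r}*(\phi-\phi_0)|\lesssim\delta^{-d-1}a/A_2$ on $B_{4r}$. On this ball, the root mean square of $\nabla\eta_{\delta r}*\phi_0$ is at most $Cm$, and that of $\phi-\eta_{\delta r}*\phi$ is at most $C\delta ra$. By the usual Poincar\'e inequality, there is a number $\bar\phi$ with
\begin{align}\label{eq:osc}
r^{-1}(|\phi-\bar\phi|^2)_{B_{4r}}^{1/2}\lesssim\delta a+m+\delta^{-d-1}a/A_2.
\end{align}

Let $0\le\chi\le1$ be $1/r$-Lipschitz, equal to one on $B_{2r}$, and zero outside $B_{3r}$. By \eqref{eq:beta},
\begin{align*}
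\int\chi(Ty)\bigl(\phi(y)-\bar\phi+|D(y)|^2\bigr)\dd y
&=\int\chi(z)(w_z-\bar\phi)\dd\nu(z)\\
&\le\int\chi(z)\bigl(\phi(y)-\bar\phi+|z-y|^2\bigr)\dd\pi_0.
\end{align*}
By tameness, only $y\in B_{4r}$ contribute, and $\chi(Ty)=1$ on $B_r$. Hence
\begin{align*}
\int_{B_r}|D|^2\le\int_{\{y\in B_{4r}\}}\left(|z-y|^2+|\phi(y)-\bar\phi|\,\frac{|z-y|+|D(y)|}r\right)\dd\pi_0.
\end{align*}
Cauchy--Schwarz and \eqref{eq:osc} give $E(r)\lesssim a^2(A_1^{-1}+\delta+\delta^{-d-1}/A_2)$. Choosing $A_1$, then $\delta$, and then $A_2$ proves \eqref{eq:induction}.
\end{proof}

We construct $\pi_0$ by a stopped version of the dyadic transport of \cite{AKT84}. Consider the dyadic subcubes of $[0,L)^d$ with sides at least one. For such a cube $\square$ of side at least two, let $\delta(\square)$ be the maximum of $|\nu(\square')/|\square'|-1|$ over its $2^d$ children $\square'$. Call a cube of side $r$ \emph{good} if $r\ge2$ and every dyadic cube $\square$ containing it, itself included, satisfies
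\begin{align*}
\delta(\square)\le\tfrac12(r/s)^{3/2},\qquad\text{where $s$ is the side of $\square$}.
\end{align*}
The parent of a good cube is good. The maximal cubes that are not good partition the torus. We call them \emph{stopping cubes}, and let $\ell(y)\ge1$ be the side of the one containing $y$. Every stopping cube satisfies $\nu(\square)\le\frac32|\square|$.

\begin{lemma}\label{lem:dyadic}
For $p>3$, we have $\|M\|_p\le C_p\|\ell\|_p$.
\end{lemma}

\begin{proof}
First spread the mass of $\nu$ in each stopping cube uniformly over that cube. Then treat the good cubes in increasing order of size. When a good cube $\square$ of side $s$ is reached, the density is constant on each child and lies within $\delta(\square)\le1/2$ of one. Make it constant on $\square$ by the Knothe--Rosenblatt map. All the conditional densities defining this map are within a factor $1\pm4\delta(\square)$ of uniform, so it moves each coordinate by at most $4s\delta(\square)$.

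The final density is one. The parent of a stopping cube is good, so the resulting coupling $\pi_0$ satisfies
\begin{align*}
|z-y|\lesssim\ell(z)+\sum_{s>\ell(z)\text{ dyadic}}s\,(\ell(z)/s)^{3/2}\lesssim\ell(z).
\end{align*}
It follows that $\|\nabla\phi_0\|_p\le C_p\|D_0\|_p\le C_p'\|\ell\|_p$.

Fix $x$, and put $m_0=\cM_2\ell(x)$. For $\pi_0$-almost every $(y,z)$, the stopping cube containing $z$ lies within distance $|y-x|+C\ell(z)$ of $x$. Hence
\begin{align*}
\ell(z)^{d+2}\lesssim m_0^2\bigl(|y-x|+\ell(z)\bigr)^d.
\end{align*}
For every $\eps>0$, this gives $\ell(z)\le\max\{\eps|y-x|,C_\eps m_0\}$. Thus $\pi_0$ is tame at $(x,Cm_0)$. Moreover, for $s\ge Cm_0$, the stopping cubes that receive mass from $B_s(x)$ lie in $B_{Cs}(x)$. Therefore,
\begin{align*}
\int_{\{y\in B_s(x)\}}|z-y|^2\dd\pi_0\lesssim\int_{B_{Cs}(x)}\ell^2\lesssim m_0^2s^d.
\end{align*}
Lemma~\ref{lem:comparison} now gives $|D|\lesssim\cM_2\ell+\cM_2\nabla\phi_0$ almost everywhere. Two applications of the maximal inequality finish the proof.
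\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For dyadic sides $2\le r\le s\le L$, let $J_{r,s}$ count the cubes of side $s$ with $\delta(\square)>\frac12(r/s)^{3/2}$. A stopping cube of side $r\ge2$ is contained in one of these cubes for some $s\ge r$. Hence
\begin{align*}
\av{\ell^p}\le2^p+\frac1n\sum_{r\le s}r^ps^dJ_{r,s}.
\end{align*}
Put $b=s^{d-3}r^3$. Under $\P_*$, the variable $J_{r,s}$ is a sum of $ns^{-d}$ independent indicators. By Bernstein's inequality, each has mean at most $Ce^{-2cb}$. Thus $\log\E_*e^{cbJ_{r,s}}\lesssim ns^{-d}e^{-cb}$, and \eqref{eq:entropy} gives
\begin{align*}
\E_QJ_{r,s}\lesssim h/b+ns^{-d}e^{-cb}.
\end{align*}
If $cb\ge2h$, we can drop the first term, because $\E_QJ_{r,s}\le e^{2h}\E_*J_{r,s}\lesssim ns^{-d}e^{-cb}$. If $cb<2h$, then $r^d\le b\lesssim h$. Since $\sum_{r\le s}r^pe^{-cb}\le C_p$, we conclude that
\begin{align*}
\E_Q\av{\ell^p}\le C_p+\frac{Ch}n\sum_{s\le L,\ r^d\le Ch}r^{p-3}s^3
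\le C_p'\left(1+L^{3-d}h^{1+(p-3)/d}\right).
\end{align*}
Lemma~\ref{lem:dyadic} gives the result.
\end{proof}

\end{document}
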